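# A Context Free Language whose Syntactic Concept Lattice Contains All the Others

Claude

*Autonomous unpublished manuscript*

**Abstract.** The syntactic concept lattice of a language is finite exactly when the language is regular. We ask which algebras can occur inside the lattice when the language is context free, and show that context freeness excludes nothing. The lattice of one textbook language, the strings over $\{a,b\}$ that are not of the form $ww$, contains a copy of the lattice of every language and of every countable residuated lattice. The copies preserve concatenation, both residuals, and all non-empty meets and joins, though not the constants. The same holds for a linear language, for a deterministic language, and for a language that is learnable with one context per non-terminal. It fails for every language accepted by a deterministic pushdown automaton with boundedly many turns. It follows that the full Lambek calculus, on sequents without constants, is strongly complete for the lattice of a single context free language.

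## 1 Introduction

Distributional learning has produced a series of algorithms for context free languages, beginning with the substitutable languages [1]. Clark [2] drew the non-terminals from the syntactic concept lattice $\mathfrak B(L)$, a residuated lattice introduced in [3]. This gave learnable classes $\mathcal L_{\mathrm{FCP}}(f)$, where $f$ bounds the number of contexts needed to define a non-terminal; see [4] for a correction to the algorithm and [5] for variants of the classes. The lattice has since been proposed as the basis of an algebraic theory of context free languages [6].

A grammar uses only finitely many concepts, and much less is known about the rest. Regularity is visible in the lattice, as finiteness. One might expect context freeness, or at least learnability, to leave some trace as well, such as a chain condition, an equation, or a forbidden subalgebra. Take the language

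$$L_{sq}=\{a,b\}^*\setminus\{ww \mid w\in\{a,b\}^*\}.$$

It has a very small grammar, and it would be natural to guess that its lattice is correspondingly simple.

In related work, Wurm [7, 8] proved the full Lambek calculus complete for syntactic concept lattices by representing residuated lattices inside them. Kuznetsov [9] extended this to strong completeness, iteration and further constants, and reduced the alphabet to two letters. In these constructions the language is built from the order and multiplication table of the algebra. It therefore changes with the algebra, and need not even be recursive.

Our question is which algebras remain when the language has to be context free. The answer is that all of them do, and that they all occur in $\mathfrak B(L_{sq})$. This recalls Greibach's hardest context free language [10], except that here the languages being represented are arbitrary. Nothing similar holds for the syntactic monoid: there are uncountably many finitely generated syntactic monoids, and a countable monoid contains only countably many of them.

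The strategy is to give meanings to a sparse set of strings. We build an infinite code, label its words with elements of the algebra, and, as Wurm does, represent $\alpha$ by the strings whose label is at most $\alpha$. The new difficulty is that the language is fixed in advance, so its contexts know nothing about the labels. However, a context belongs to a concept only if it accepts every string of that concept, so one string can veto it. In $L_{sq}$ the context $(l,r)$ is vetoed by $zrlz$, and a long distinctive $z$ keeps the side effects under control. We add such strings by finite extensions, in the manner of Kleene and Post [11], until every unwanted context has been vetoed.

## 2 Lattice

### 2.1 Notation

We follow [2]. The alphabet $\Sigma$ is finite and $\lambda$ is the empty string. A context is a pair of strings $c=(l,r)$, and $c\odot u=lur$. We write $c[p,q]$ for $(lp,qr)$.

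Given a language $L$, we say that $c$ *accepts* $u$ if $c\odot u\in L$, and *rejects* it otherwise. It accepts a set if it accepts each element. We write $R(c)$ for the set of strings that $c$ rejects.

For a set of strings $S$, let $S'$ be the set of contexts accepting $S$, and $S''$ the set of strings accepted by all of these. We identify a concept with its set of strings, so that $\mathfrak B(L)$ consists of the *closed* sets $S=S''$. Meet is intersection, join is the closure of the union, and

$$S\circ T=(ST)'',\qquad S\backslash T=\{w\mid Sw\subseteq T\},\qquad T/S=\{w\mid wS\subseteq T\}.$$

### 2.2 Embeddings

A *residuated lattice* is a lattice with a monoid structure and operations $\backslash$ and $/$ such that $\alpha\beta\le\gamma$, $\beta\le\alpha\backslash\gamma$ and $\alpha\le\gamma/\beta$ are equivalent. Its product distributes over all joins that exist. We write ${\downarrow}\delta$ for $\{\alpha\mid\alpha\le\delta\}$. Each $\mathfrak B(L)$ is a complete residuated lattice with unit $\{\lambda\}''$ [3].

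An *embedding* $h:Q\to\mathfrak B(L)$ is an injection that preserves the product, both residuals, and every meet and join of a non-empty family that exists in $Q$. It need not preserve the unit, but it always satisfies

$$\lambda\in h(\alpha)\iff 1\le\alpha. \tag{1}$$

Indeed $\lambda\in h(1)\backslash h(1)=h(1)$, and if $\lambda\in h(\alpha)$ then $h(1)\subseteq h(1)\circ h(\alpha)=h(\alpha)$.

**Definition 1.** *A residuated lattice $Q$ is* separable *if it has a countable subset $Q_0$ such that every element is the join of a non-empty subset of $Q_0$ and the meet of a non-empty subset of $Q_0$. A language $L$ is* universal *if every separable residuated lattice embeds in $\mathfrak B(L)$.*

Countable residuated lattices are separable. So is $\mathfrak B(M)$ for every language $M$, even over a countably infinite alphabet: take for $Q_0$ the top, the bottom, and the concepts of single strings and of single contexts. The lattice of a universal language thus contains all of these.

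## 3 Frames

We first give a condition for universality that mentions no algebra. Recall that $K\subseteq\Sigma^+$ is a *code* if each string of $K^*$ has just one factorisation over $K$. Call a non-empty string $x$ *new* to $K$ if, for every $p\in K^*$, it occurs exactly once in $px$ and exactly once in $xp$.

**Lemma 1.** *Let $x$ be new to a code $K$, and let $J=K\cup\{x\}$. Then $J$ is a code, and if $xw\in J^*$ or $wx\in J^*$ then $w\in J^*$.*

*Proof.* No string of $K^*$ contains $x$, so a factorisation over $J$ uses $x$ exactly when the string contains $x$. If the factorisation begins $px$ with $p\in K^*$, this is the leftmost occurrence of $x$, since an earlier one would lie inside $px$. So the string determines $p$, and uniqueness follows by induction on length. For the string $xw$ we get $p=\lambda$, so $w\in J^*$. The case of $wx$ is symmetric. ∎

A *frame* is a pair $(K,F)$, where $K$ is a finite code and $F$ is a finite set of contexts. A *failure* of the frame is a pair $(f,w)\in F\times K^*$ such that $f$ rejects $w$.

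**Definition 2.** *A family $\mathcal P$ of frames is* extensible *for $L$ if it contains $(\emptyset,\emptyset)$ and every $(K,F)\in\mathcal P$ has the following two properties.*

**(E1)** *For every string $u$ there is a context $f\notin F$ that rejects $u$, accepts every other string of $K^*$, and has $(K,F\cup\{f\})\in\mathcal P$.*

**(E2)** *For every context $c$ that rejects some string of $K^*$, there are strings $x,y$, both as long as we wish, such that:*

- *$x$ is new to $K$, $y$ is new to $K\cup\{x\}$, and $(K\cup\{x,y\},F)\in\mathcal P$;*
- *$c$ rejects $xy$;*
- *adding $x$ and $y$ creates at most one failure, and if it creates one, this has the form $(f,pxyq)$ with $p,q\in K^*$ and $R(c)\subseteq R(f[p,q])$.*

The last clause allows a veto to have one side effect, and only one that could not have been avoided. We use two strings so that a veto can lie in a product of two concepts.

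## 4 Construction

Fix an extensible family for $L$ and a separable $Q$. By enlarging $Q_0$ we may assume that it is a submonoid. Let $\mathcal D$ consist of $\emptyset$ and the sets ${\downarrow}\delta$ for $\delta\in Q_0$.

We grow a frame in stages. Each $x\in K$ receives a label $\varphi(x)\in Q_0$. As $K$ is a code, $\varphi$ extends to a monoid homomorphism on $K^*$. Each $f\in F$ receives a set $\psi(f)\in\mathcal D$, the labels that it has promised to accept. We maintain the invariant

$$\text{if }(f,w)\text{ is a failure, then }\varphi(w)\notin\psi(f). \tag{2}$$

There is a task $A(u,D)$ for each string $u$ and each $D\in\mathcal D$, and a task $B(c,\sigma,\tau)$ for each context $c$ and all $\sigma,\tau\in Q_0$. List these countably many tasks so that each appears infinitely often. The construction need not be effective.

**Construction 1.** Start from $(\emptyset,\emptyset)$ and perform the tasks in order.

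- $A(u,D)$. If $u\in K^*$ and $\varphi(u)\in D$, do nothing. Otherwise add the context $f$ given by (E1), with $\psi(f)=D$.
- $B(c,\sigma,\tau)$. If $c$ accepts $K^*$, do nothing. Otherwise take $x,y$ from (E2), both more than twice as long as every string of $K$, and label them $\sigma,\tau$. Add them if (2) still holds, and discard them if it does not.

Both kinds of task preserve (2). Let $X$ be the union of the codes $K$. It is a code, and (2) holds for all the contexts added and all $w\in X^*$. Define

$$h(\alpha)=\{w\in X^*\mid\varphi(w)\le\alpha\}.$$

### 4.1 Proof

**Theorem 1.** *Every language with an extensible family of frames is universal.*

We obtain the theorem from four lemmas.

**Lemma 2.** *Every $\tau\in Q_0$ labels arbitrarily long strings $y$, each added as the second member of a pair.*

*Proof.* The task $A(\lambda,\emptyset)$ adds a context $f$ that rejects $\lambda$ and has $\psi(f)=\emptyset$. At each later task $B(f,1,\tau)$, the failure $(f,xy)$ is created, so it is the only one. It respects (2), and the pair is added. This happens infinitely often. ∎

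**Lemma 3.** *Each $h(\alpha)$ is closed.*

*Proof.* Let $u\notin h(\alpha)$. Since $\alpha$ is a non-empty meet of elements of $Q_0$, some $\delta\in Q_0$ has $\delta\ge\alpha$ and $u\notin h(\delta)$. The task $A(u,{\downarrow}\delta)$ adds a context that rejects $u$. By (2) this context accepts $h(\delta)$, which includes $h(\alpha)$. ∎

The next lemma concerns all contexts, including those that were never added to $F$.

**Lemma 4.** *For every context $c$ there is a set $I$, equal to $\emptyset$, to $Q$, or to ${\downarrow}\delta$ for some $\delta\in Q$, such that:*

1. *$c$ accepts every $w\in X^*$ with $\varphi(w)\in I$;*
2. *if $\sigma,\tau\in Q_0$ and $\sigma\tau\notin I$, then $c$ rejects $xy$ for some $x,y\in X$ labelled $\sigma,\tau$.*

*Proof.* If $c$ accepts $X^*$, take $I=Q$. Otherwise, from some stage on, every task $B(c,\sigma,\tau)$ proposes a pair. If none of these pairs is discarded, take $I=\emptyset$.

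Suppose that one is discarded. By (E2) we then have $f\in F$ and $p,q\in K^*$ with $R(c)\subseteq R(f[p,q])$. Since (2) was violated, $\psi(f)$ is non-empty, say ${\downarrow}\gamma$. Put

$$I=\{\alpha\mid\varphi(p)\,\alpha\,\varphi(q)\le\gamma\}={\downarrow}\big((\varphi(p)\backslash\gamma)/\varphi(q)\big).$$

If $\varphi(w)\in I$, then $f[p,q]$ accepts $w$ by (2), and hence so does $c$.

Now let $\sigma\tau\notin I$, and consider the pair $x,y$ proposed at a later task $B(c,\sigma,\tau)$. As $c$ rejects $xy$, so does $f[p,q]$. Thus $(f,pxyq)$ is a newly created failure, and so is the only one. It respects (2) because $\sigma\tau\notin I$, so the pair is added. ∎

**Lemma 5.** *The map $h$ is an embedding.*

*Proof.* It preserves non-empty meets by its definition. If $\alpha\not\le\beta$, some $\tau\in Q_0$ is below $\alpha$ but not below $\beta$, and Lemma 2 gives a string of $h(\alpha)$ outside $h(\beta)$. So $h$ is injective.

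*Joins.* Let $\alpha=\bigvee_i\alpha_i$ be a non-empty join, let $c$ accept every $h(\alpha_i)$, and take $I$ from Lemma 4. Part 2, with $\tau=1$, shows that $I$ contains every $\sigma\in Q_0$ that is below some $\alpha_i$. These form a non-empty set with join $\alpha$, so ${\downarrow}\alpha\subseteq I$ and $c$ accepts $h(\alpha)$. Hence $h(\alpha)\subseteq(\bigcup_i h(\alpha_i))''$. Lemma 3 gives the reverse inclusion.

*Products.* Let $c$ accept $h(\alpha)h(\beta)$. Then $I$ contains $\sigma\tau$ for all $\sigma\le\alpha$ and $\tau\le\beta$ in $Q_0$. These form a non-empty set with join $\alpha\beta$, so $c$ accepts $h(\alpha\beta)$. Hence $h(\alpha\beta)\subseteq h(\alpha)\circ h(\beta)$, and again Lemma 3 gives the reverse inclusion.

*Residuals.* Clearly $h(\alpha\backslash\beta)\subseteq h(\alpha)\backslash h(\beta)$. Conversely, suppose $h(\alpha)w\subseteq h(\beta)$. Given $\tau\le\alpha$ in $Q_0$, take $y$ from Lemma 2 with label $\tau$ and $|y|\ge|w|$. Then $yw\in X^*$, and all code words added after $y$ are longer than $yw$. Lemma 1 now gives $w\in X^*$, and so $\tau\varphi(w)\le\beta$. Taking the join over $\tau$, we get $\alpha\varphi(w)\le\beta$, that is, $w\in h(\alpha\backslash\beta)$. The other residual is symmetric. ∎

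## 5 Languages

**Theorem 2.** *The language $L_{sq}$ is universal. There are also universal languages in $\mathcal L_{\mathrm{FCP}}(1)$, among the unambiguous linear languages, and among the deterministic context free languages.*

We give an extensible family in each case. Every string added to a code will contain a run of one letter that is longer than any run in a concatenation of the earlier strings. This fixes its position in $px$ and in $xp$, so it is new.

### 5.1 Non-squares

**Lemma 6.** *$L_{sq}$ has an extensible family.*

*Proof.* Take the frames with $F=\{(\lambda,g)\mid g\in G\}$, where $G$ is disjoint from $K$, and $K\cup G$ is a code whose words begin and end with $b$. A *marker* is a string $z=ba^nb$, where $n$ exceeds the length of every run of $a$'s in $(K\cup G)^*$ and in the other strings at hand.

Suppose that a square contains $k\ge1$ copies of $z$. Write it round a circle and list the $k$ gaps between consecutive copies. A rotation maps the circle to itself, so the list is invariant under a cyclic shift by some $j$ with $0<j<k$.

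For (E1), put $g=zuz$. Then $ug$ is a square. For $w\in K^*$ the gaps of $wg$ are $w$ and $u$, so $wg$ is a square only if $w=u$.

For (E2), let $c=(l,r)$ be any context. First add a marker $x$. If $w$ uses $x$ exactly $k\ge1$ times, the gaps of $wg$ are $s_1,\dots,s_{k-1}\in K^*$ and $s_k\in K^*gK^*$. As $K\cup G$ is a code, $s_k$ differs from the other gaps, so no shift is possible. Thus adding a marker creates no failure.

Next let $J=K\cup\{x\}$ and $t=rlx$, and add $y=ztz$ for a longer marker $z$. The string $lxyr$ is a cyclic shift of the square $tztz$, so $c$ rejects $xy$. If $w$ uses $y$ exactly $k\ge1$ times, the gaps of $wg$ are

$$t,\ s_1,\ t,\ s_2,\ \dots,\ t,\ s_k,$$

with $s_1,\dots,s_{k-1}\in J^*$ and $s_k\in J^*gJ^*$. Again $s_k$ differs from the other $s_i$. This rules out an even shift. An odd shift makes every $s_i$ equal to $t$, and so forces $k=1$.

A failure therefore has $w=p_1yq$ with $p_1,q\in J^*$ and $qgp_1=rlx$. As $J\cup G$ is a code, there is at most one solution. The marker $x$ occurs in $rlx$ only at the end, so $p_1=px$, with $p,q\in K^*$ and $qgp=rl$. The squares are closed under cyclic shifts, so $c$ and $(p,qg)$ reject the same strings. ∎

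### 5.2 One context

A language belongs to $\mathcal L_{\mathrm{FCP}}(1)$ if it has a grammar in Chomsky normal form in which each non-terminal generates exactly the strings accepted by one context. Start from the usual grammar for $L_{sq}$:

$$S\to AB\mid BA\mid CA_1\mid CB_1\mid a\mid b,\qquad C\to a\mid b,$$

$$A\to CA_1\mid a,\qquad B\to CB_1\mid b,\qquad A_1\to AC,\qquad B_1\to BC.$$

For each of the five non-terminals $N\ne S$, the lengths of the strings in its language $L(N)$ all have the same parity. For each such $N$, add letters $d_N,e_N$ and productions

$$S\to E_ND_N,\qquad E_N\to D_NN\mid e_N,\qquad D_N\to d_N.$$

The resulting language $L_{fc}$ consists of $L_{sq}$, the sets $d_NL(N)d_N$, and the strings $e_Nd_N$. Table 1 shows that it lies in $\mathcal L_{\mathrm{FCP}}(1)$.

| Non-terminal | Strings generated | Context |
|---|---|---|
| $S$ | $L_{fc}$ | $(\lambda,\lambda)$ |
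| $N$ | $L(N)$ | $(d_N,d_N)$ |
| $D_N$ | $\{d_N\}$ | $(e_N,\lambda)$ |
| $E_N$ | $d_NL(N)\cup\{e_N\}$ | $(\lambda,d_N)$ |

**Table 1.** One defining context for each non-terminal.

**Lemma 7.** *The family of Lemma 6 is extensible for $L_{fc}$.*

*Proof.* The frames use only $a$ and $b$, so their failures are unchanged. The right side of each $f[p,q]$ ends in $b$, so this context rejects every string containing an added letter. The earlier proof therefore covers all $u$ and $c$ over $\{a,b\}$.

If $u$ contains an added letter, take $f=(\lambda,z)$ for a marker $z$. It rejects $u$, and it accepts $K^*$ because a string with one marker is not a square.

If $c$ contains an added letter, the strings over $\{a,b\}$ that it accepts all have lengths of one parity. Add two markers $x,y$ in turn, with $|xy|$ of the other parity. This creates no failure. ∎

### 5.3 A linear language

Let $L_{lin}$ be generated by the unambiguous linear grammar

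$$S\to aSb\mid bSa\mid aTa\mid bTb,\qquad T\to aT\mid bT\mid\lambda.$$

Let $\theta$ reverse a string and exchange $a$ with $b$. The strings outside $L_{lin}$ are those of the form $s\,o\,\theta(s)$ with $o\in\{\lambda,a,b\}$.

Call $(l,r)$ *live* if one of $l$ and $\theta(r)$ is a prefix of the other. Only live contexts reject anything, and if $c[p,q]$ is live then so is $c$. The *residue* of $(l,r)$ is $\rho(l,r)=\theta(r)^{-1}l$, computed in the free group on $a,b$. Thus

$$\rho(c[p,q])=\theta(q)^{-1}\rho(c)\,p. \tag{3}$$

The residue of a live context is a string or the inverse of a string. It determines what the context rejects, since $(sl,r\theta(s))$ and $(l,r)$ reject the same strings.

The marker is now $z=ba^{n+1}b^na$, with $n\ge3$. It lies outside $L_{lin}$, and $\theta(z)=ba^nb^{n+1}a$. Call a string *tame* if it has the form $u_0zu_1\cdots zu_k$, with $k\ge0$, where no $u_i$ has a run of length $n-1$ or more. Its only runs of length at least $n$ are then the inner runs of the markers.

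**Lemma 8.**

1. *A tame string outside $L_{lin}$ has at most one marker, and such a marker is exactly in the middle.*
2. *A live context with tame sides has markers on at most one side. Its residue determines whether it has any, and on which side. It also determines the part of $l$ after the first marker, or the part of $r$ before the last, as the case may be.*

*Proof.* For part 1, consider a run $a^{n+1}$. It cannot contain two positions that mirror each other. Nor can it lie wholly on one side of the centre, since $b^{n+1}$ does not occur. So one of its ends is the central letter. This is not its left end, because it is not preceded by $b^n$.

For part 2, suppose both sides have markers. Then $l$ contains $a^{n+1}$ but not $b^{n+1}$, and the opposite holds for $\theta(r)$, so neither is a prefix of the other.

If only $l$ has markers, $\theta(r)$ is a prefix of $l$ that stops before the first run $b^n$. The residue is the rest of $l$, and the required part follows its first $b^na$. If only $r$ has markers, $l$ is a prefix of $\theta(r)$ that stops before the first run $b^{n+1}$. The residue is the inverse of the rest of $\theta(r)$, in which the image of the required part under $\theta$ follows the first $b^{n+1}a$. If neither side has markers, the residue has no run of length $n$. ∎

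**Lemma 9.** *$L_{lin}$ has an extensible family.*

*Proof.* Take the frames in which every word of $K$ contains both letters, and distinct triples $(f,p,q)\in F\times K^*\times K^*$ with $f[p,q]$ live have distinct residues. Runs in $K^*$ have bounded length, so we can always choose $n$ large enough to make the strings concerned tame.

For (E1), put $f=(\lambda,z\theta(u))$. It rejects $u$, and by Lemma 8 it rejects no other string of $K^*$. The residue of a live $f[p,q]$ differs from all the old residues. It determines $q$, and then $p$ by (3). So we stay in the family.

Now consider adding to $K$ a string $x=uzv$, for any fixed $u,v$ and large $n$. Suppose two live triples have the same residue, and one of them uses $x$ on the left. By Lemma 8 they have the forms $(f_1,p_1xp,q_1)$ and $(f_2,p_2xp,q_2)$, with $p_i,q_i\in K^*$ and the same $p$. Cancelling $xp$ by (3) leaves two old live triples with the same residue, so the triples are equal. The same argument applies on the right. Again we stay in the family.

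By Lemma 8, any failure created has the form $(f,pxq)$ with $p,q\in K^*$ and the marker in the middle of the sentence. This means that

$$\rho(f[p,q])=\theta(v)\,u^{-1}, \tag{4}$$

so there is at most one.

For (E2), let $c=(l,r)$ be live. Choose $u$ ending in $a$ so that $\theta(r)$ is a prefix of $lu$, and add $x=uza$. The right side of (4) is $bu^{-1}$, which is neither a string nor the inverse of one, so no failure is created.

Write $lx=\theta(r)s$, and add $y=z_1\theta(s)$ for a longer marker $z_1$. Then $c$ rejects $xy$. By (4), the only possible new failure is $(f,p_1yq)$ with $\rho(f[p_1,q])=s=\rho(c[x,\lambda])$. Lemma 8, applied to the first marker $z$, shows that $p_1=px$ with $p,q\in K^*$. Cancelling $x$ gives $\rho(f[p,q])=\rho(c)$, so these contexts reject the same strings. ∎

### 5.4 A deterministic language

Let $\Sigma=\{0,1,\#,\langle,\rangle\}$. Let $\mathrm{bin}(r)$ be the reversal of $r\in\Sigma^*$, written with three bits for each letter. A *header* is a string

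$$H(m,r)=\langle\,0^m\,\#\,\mathrm{bin}(r)\,\rangle,$$

and a *round* is a string $H(m,r)\,r\,\#\,0^m$. Let $W$ be the set of rounds, and let $L_{det}$ be the complement of

$$W^*\,\{H(m,r)\,r\mid m\ge0,\ r\in\Sigma^*\}.$$

A deterministic pushdown automaton can use each header to load $r\#0^m$ onto its stack, with the separator specially marked, and then match this against the input. It *dies* at the first violation. Say that it is in *situation* $[m,r]$ when $r\#0^m$ remains to be matched, this $\#$ being the separator. A string lies outside $L_{det}$ exactly when it leads to some $[m,\lambda]$, and we call $m$ its *serial number*. Thus $L_{det}$ is deterministic.

**Lemma 10.** *$L_{det}$ has an extensible family.*

*Proof.* Take the frames in which every context is $f=(H_f,\lambda)$ for a header $H_f$, every word of $K$ ends in $\rangle$, and distinct failures have distinct serial numbers. Let $n$ bound the lengths of the $H_f$ and of the words of $K$.

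Any header occurring in $H_fp$, for $p\in K^*$, lies within $H_f$ or within one code word. So serial numbers of failures are below $n$. Moreover, after $H_fp$ the automaton is not inside a header, and it has fewer than $n$ symbols left to match. It therefore dies on any further $n$ symbols that do not include $\langle$.

For (E1), take $H_f=H(m,u)$ with $m>n$. No string of $K^*$ contains $0^m$, so none can finish this round. The only possible new failure is $(f,u)$, whose serial number is unused.

For (E2), let $c=(l,r)$ reject $u\in K^*$. The automaton survives $l$. We choose $s$ with $ls\in W^*$, and examine the pairs $(f,p)\in F\times K^*$ satisfying

$$H_f\,p\,s\in W^*. \tag{5}$$

- If $l$ ends inside a header, let $s$ prolong the header by at least $n$ symbols and then finish the round. The automaton dies on $H_fps$, so (5) has no solution.
- If $l$ ends after the separator of a round, or between rounds, take $s\in0^*$. Then $H_fps$ ends in $\rangle s$, so again (5) has no solution.
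- If $l$ leads to $[j,t]$, take $s=t\#0^j$. Suppose (5) holds. Its last $\#$ is a separator, so $H_fpt$ and $lt$ both lead to $[j,\lambda]$. Every $w$ with $lw\notin L_{det}$ begins with $t$, so $H_fpw$ also lies outside $L_{det}$, with the same serial number. Hence $R(c)\subseteq R(f[p,r])$. If in addition $r\in K^*$, then $(f,pur)$ is an existing failure with the serial number of $lur$, and this determines $(f,p)$.

Choose $m>n+|s|+3|r|+3$ and $m_1>m$, and put

$$x=s\,H(m,0),\qquad y=0\,\#\,0^m\,H(m_1,r).$$

Then $c$ rejects $xy$. Consider a new failure $(f,w)$, and let $p\in K^*$ be the part of $w$ before its first new code word.

That word cannot be $y$, whose prefix $0\#0^m$ would kill the automaton. So it is $x$. Unless (5) holds, the automaton dies on the $\langle0^m$ that follows $s$: this $\langle$ cannot open a header, and fewer than $m$ symbols are waiting to be matched. So (5) holds, and $x$ leads to $[m,0]$.

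The string cannot stop here. Every code word other than $y$ has a bracket among its first $m$ symbols, so $y$ comes next, and leads to $[m_1,r]$. No product of code words contains $\#0^{m_1}$, so this round is never finished. The rest of $w$ is therefore exactly $r$, which is too short to use $x$ or $y$.

Thus every new failure is $(f,pxyr)$, where $r\in K^*$ and $(f,p)$ satisfies (5). We have seen that there is at most one, and that it has $R(c)\subseteq R(f[p,r])$. Its serial number $m_1$ is unused, so we stay in the family. ∎

Theorem 2 now follows from Theorem 1 and Lemmas 6, 7, 9 and 10.

## 6 Limits

Separability cannot be weakened, so among complete algebras we have an exact description.

**Theorem 3.** *For a complete residuated lattice $Q$ the following are equivalent: $Q$ is separable; $Q$ embeds in $\mathfrak B(L_{sq})$; $Q$ embeds in $\mathfrak B(L)$ for some language $L$.*

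*Proof.* It remains to show that an embedding $h$ makes $Q$ separable. For each $w\in h(\top)$ there is a least $\alpha_w$ with $w\in h(\alpha_w)$, since $h$ preserves non-empty meets. For each $c$ accepting $h(\bot)$ there is a greatest $\delta_c$ such that $c$ accepts $h(\delta_c)$, since $h$ preserves non-empty joins. Comparing images under $h$, we see that every $\alpha$ is the join of $\bot$ and the $\alpha_w$ with $w\in h(\alpha)$. It is also the meet of $\top$ and the $\delta_c$ with $c\in h(\alpha)'$. ∎

Neither linearity nor determinism prevents universality. The position changes if one automaton has to be deterministic and also make few turns. A *turn* is a change in the direction in which the stack height moves. An automaton is *finite-turn* if the number of turns in its computations is bounded [12].

**Theorem 4.** *No language accepted by a finite-turn deterministic pushdown automaton is universal.*

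*Proof.* Let $L$ be such a language. By adding a turn counter and a rejecting sink, we may assume that the automaton reads every input to the end, within the bound.

For $k\in\mathbb Z$, let $O_k$ be the set of strings over $\{a,b\}$ with $k$ more $a$'s than $b$'s. The concepts of $O_0$ are $\emptyset$, $\top$ and the $O_k$. They satisfy $O_j\circ O_k=O_{j+k}$, and $O_j\vee O_k=\top$ for $j\ne k$.

Suppose $h$ embeds $\mathfrak B(O_0)$ in $\mathfrak B(L)$. Put $S_k=h(O_k)$ and $U=\bigcup_kS_k$. By (1), $U$ is a monoid. A context that accepts two different $S_k$ accepts their join, and hence all of $U$.

Choose $c=(l,r)$ accepting $S_0$ but not $S_1$. Among the strings of $U$ that $c$ rejects, choose $u$, say in $S_j$, so that the number of turns made on $lu$ is greatest. Let $Z$ be the set of all strings $w$ such that $luwr\notin L$ and no further turn is made while reading $w$. By the choice of $u$, $Z$ contains every $w\in U$ with $luwr\notin L$.

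We claim that $Z$ is regular. If the stack is falling after $lu$, only finitely many configurations can be reached without a turn. If it is rising, symbols below the top are not consulted until the next turn. For each control state, the stack contents from which $r$ is accepted form a regular set, since the predecessors of a regular set of pushdown configurations are regular [13]. A finite automaton can therefore track the control state, the top symbol, and the states of automata reading the stack for these sets. This proves the claim.

The context $c[u,\lambda]$ accepts $S_{-j}$ and rejects $\lambda\in U$. So it does not accept $S_{1-j}$, which equals $(S_iS_{1-j-i})''$ for every $i$. Hence for every $i$ there are $v_i\in S_i$ and $w_i\in U$ with $v_iw_i\in Z$. As $Z$ is regular, some $v_i$ and $v_k$ with $i\ne k$ have the same continuations in $Z$.

Now $c[uv_i,\lambda]$ accepts $S_{-j-i}$ and rejects $w_i$, so it rejects some $w\in S_{-j-k}$. Then $v_iw\in Z$, and so $v_kw\in Z$. Thus $c$ rejects $uv_kw\in S_0$, a contradiction. ∎

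## 7 Discussion

The completeness theorems of [7–9] range over all languages. For sequents without constants, one language is enough.

**Corollary 1.** *Let $L$ be any of the four languages of Section 5, and consider sequents without constants, in countably many variables. A sequent is derivable in the full Lambek calculus from a set of hypotheses if and only if it holds under every valuation in $\mathfrak B(L)$ that satisfies the hypotheses. The same is true with positive iteration $A^+$, governed by the $\omega$-rule of [9].*

*Proof.* Soundness holds in every complete residuated lattice. An underivable sequent fails under the canonical valuation in the Lindenbaum algebra of the hypotheses, which is a countable residuated lattice [14]. When iteration is present, its rules make $A^+$ the join of the $A^n$, $n\ge1$, in this algebra. Compose the valuation with an embedding. This preserves the truth and falsity of sequents, using (1) for empty antecedents. ∎

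Kuznetsov's results also cover constants, and ours do not. For our languages the unit cannot be included. Applying (E1) to the empty frame shows that $\{\lambda\}$ is closed, so at most one concept lies strictly below the unit. We do not know whether some other context free language admits embeddings that preserve the unit as well.

For learning, the result bears on the suggestion in [2] of using the lattice as a search space. Any universally quantified first-order property of $\wedge,\vee,\circ,\backslash,/$ that holds throughout $\mathcal L_{\mathrm{FCP}}(1)$ holds in every residuated lattice, since a counterexample would generate a countable one. A search therefore has no extra laws of this kind to exploit, even in the smallest learnable class. The language $L_{fc}$ is learnable because sixteen of its concepts form a grammar and each is named by a single context.

## 8 Conclusion

We have shown that the syntactic concept lattice of the non-squares contains the lattice of every language, and that the complete residuated lattices which embed in it are exactly the separable ones. Universality is compatible with linearity, with determinism, and with learnability from one context per non-terminal. It is ruled out by determinism together with a bound on turns.
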